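# Resonance of Touch Points and the Limits of No-gap Second-order Conditions with a Single State Constraint and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems with a scalar control and one regular state constraint of order $q$, with finitely many junction times and strict complementarity on boundary arcs. In the known explicit no-gap conditions, the curvature term is a sum over the touch points. We replace strong convexity of the Hamiltonian by the strengthened Legendre-Clebsch condition, drop the nontangentiality assumptions, and compute the exact curvature term. It splits over the touch points for all such problems if and only if $q=1$ or $q\ge5$.

For $q=4$ we construct problems with rational data, depending polynomially on $\lambda\in[2,5]$, and a chattering extremal whose multiplier, Hessian, critical cone and individual touch point terms do not depend on $\lambda$. This extremal has quadratic growth exactly when $\log_2\lambda$ is rational. It is a strict strong local minimum for almost every $\lambda$ and for every algebraic $\lambda$. It is not even a weak local minimum for a dense $G_\delta$ set of $\lambda$.

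**Key-words:** Optimal control, state constraint, curvature term, quadratic growth, chattering, small divisors.

## 1 Introduction

Second-order conditions for problems with infinitely many inequality constraints contain a curvature term, found by Kawasaki [13] and Cominetti [9]. Abstract characterizations of quadratic growth are available in terms of second subderivatives, see Rockafellar and Wets [17] and Christof and Wachsmuth [8]. The difficulty is to compute these objects.

For pure state constraints this was done by Bonnans and Hermant [5]. They assume a strongly convex Hamiltonian and nontangential junctions. Boundary arcs then contribute nothing, and each essential touch point contributes a quadratic form determined by the trajectory near that point. The same structure appears in the extensions to several constraints [6], integral equations [3] and strong solutions [4]. These works treat touch points by reduction, which needs the second time derivative of the constraint to be continuous and negative there. Necessary conditions for measurable controls were given by Hoehener [11]. Controls with finitely many jumps were treated, under mixed constraints, by Osmolovskii [15].

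The sufficient condition of [5] needs only the strengthened Legendre-Clebsch condition, whereas its converse uses strong convexity. One may hope to complete the theory under the weaker hypothesis by generalizing the contribution of each touch point. We show that this is impossible, because distant touch points interact.

Under the remaining hypotheses of [5], and without nontangentiality, the exact curvature term is the lower limit of a sum over the touch points (Theorem 3.1). It equals the sum of the lower limits if $q=1$ or $q\ge5$. For $q=2,3,4$ and any $N\ge2$, we give two extremals with $N$ essential touch points that have the same Hessian, the same critical cone, and the same curvature term for every proper subset of these points. One has quadratic growth and the other is not a weak local solution (Theorem 4.1).

The main construction (Theorem 5.1) shows that the interaction can be forced by the data, even at a unique global minimizer. The constraint has order four and the essential contacts are quartic. The control chatters with a geometric ratio $\lambda_i$ before the $i$-th essential touch point. Quadratic growth is then decided by rational relations between the numbers $1/\log\lambda_i$, and local optimality by small divisors. In a one-parameter family, the parameters for which the extremal is locally optimal form a meagre set of full measure (Corollary 5.1).

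Several ingredients are known. Oscillating second-order difference quotients of a convex function appear in [7, Section 3.2]. Geometric chattering goes back to Fuller [10], and our switching mechanism is modelled on the Zeno tank systems of hybrid control [12]. The theorems of Kronecker and Baker are combined in a similar way in work on linear recurrences [16, 2].

Section 2 fixes the setting and Section 3 gives the exact condition. Section 4 shows that it cannot be localized, and Section 5 contains the main construction. A stability estimate for the switching mechanism is proved in the appendix.

## 2 Framework

The problem is

$$(\mathcal P)\qquad \min_{u\in L^\infty(0,T)}\ J(u):=\int_0^T\ell(u,y_u)\,dt+\phi(y_u(T)),\tag{1}$$

$$\dot y_u=f(u,y_u),\qquad y_u(0)=y_0,\qquad G(u):=g(y_u)\le0\ \text{ on }[0,T],\tag{2}$$

where $u$ and $g$ are scalar. A feasible $\bar u$ has *quadratic growth* if, for some $\kappa>0$,

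$$J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_2^2\quad\text{for all feasible }u\text{ near }\bar u\text{ in }L^\infty.\tag{3}$$

It is a *weak local solution* if (3) holds with $\kappa=0$. It is a *strict strong local solution* if $J(u)>J(\bar u)$ for all feasible $u\ne\bar u$ with $\|y_u-y_{\bar u}\|_\infty$ small.

### 2.1 Assumptions and Second-order Expansion

Let $L(u,\eta):=J(u)+\int G(u)\,d\eta$. A feasible $\bar u$ is *stationary* if $D_uL(\bar u,\eta)=0$ for a nonnegative measure $\eta$ supported on the contact set $\{\bar g=0\}$, where $\bar g:=G(\bar u)$.

A *touch point* is an isolated contact time $\tau$. It is *essential* if $\nu_\tau:=\eta(\{\tau\})>0$, and $\mathcal T$ denotes the set of essential touch points. Let $H=\ell+pf$ be the Hamiltonian, with $p$ the costate associated with $\eta$.

We denote by **(H)** the following assumptions, labelled as in [5].

- **(A0)** The data are $C^2$ with locally Lipschitz second derivatives, and $f$ is Lipschitz.
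- **(A1)** $g(y_0)<0$.
- **(A2')** $H_{uu}(\bar u(t),y_{\bar u}(t),p(t))$ is a.e. bounded below by a positive constant.
- **(A3)** The data are $C^{2q}$. The control first appears in the $q$-th time derivative $g^{(q)}(u,y)$ of the constraint, and $|g^{(q)}_u(\cdot,y_{\bar u}(\cdot))|$ is bounded away from zero.
- **(A4)** The contact set consists of finitely many touch points and closed intervals (boundary arcs), and $\bar g(T)<0$.
- **(A6)** Boundary arcs lie in $\operatorname{supp}\eta$.

Two hypotheses of [5] are omitted. The first is (A2), which requires the bound in (A2') at all values of the control. The second is the nontangentiality condition (A5).

Set $h_v:=DG(\bar u)v$ and $Q(v):=D^2_{uu}L(\bar u,\eta)(v,v)$. The critical cone is

$$\mathcal C:=\{v\in L^2:\ h_v\le0\text{ on }\{\bar g=0\},\ \ h_v=0\text{ on }\operatorname{supp}\eta\}.\tag{4}$$

We use the following consequences of (H), see [5, Lemmas 2.3 and 4.1–4.3]. The form $Q$ extends to a continuous Legendre form on $L^2$. That is, it is weakly lower semicontinuous, and $v_n\rightharpoonup v$ with $Q(v_n)\to Q(v)$ implies $v_n\to v$. As $\|v\|_\infty\to0$,

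$$J(\bar u+v)-J(\bar u)=\tfrac12Q(v)-\int G(\bar u+v)\,d\eta+o(\|v\|_2^2),\tag{5}$$

$$\|G(\bar u+v)-\bar g\|_{H^q}=O(\|v\|_2),\qquad \|G(\bar u+v)-\bar g-h_v\|_\infty=O(\|v\|_2^2).\tag{6}$$

For $r\in\{2,\infty\}$, let $\mathcal W^r$ be the space of $h\in W^{q,r}(0,T)$ with $h^{(j)}(0)=0$ for $j<q$. The function $h_v^{(q)}$ equals $g_u^{(q)}v$ plus a Volterra term, so $v\mapsto h_v$ is an isomorphism from $L^r$ onto $\mathcal W^r$. By the inverse function theorem, $u\mapsto G(u)-\bar g$ is a $C^1$ diffeomorphism from a neighborhood of $\bar u$ in $L^\infty$ onto a neighborhood of $0$ in $\mathcal W^\infty$.

### 2.2 A Model Constraint

In all examples, $T=2N+1$, $\tau_0=1$ and $\tau_i=2i$ for $1\le i\le N$. Time is one of the state variables, and the constraint is

$$x_u(t)-\pi(t)\le0,\qquad x_u^{(q)}=u,\qquad x_u^{(j)}(0)=0\quad(j<q),\tag{7}$$

with $\pi$ a polynomial. Thus $g_u^{(q)}=1$, the map $G$ is affine, and $h_v=x_v$.

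For a polynomial $\varpi$, an integral $\int_0^T\varpi(t)F(u(t))\,dt$ is a linear combination of final values of iterated primitives of $F(u)$. Such integrals may therefore be used in the final cost, after adding state variables.

**Lemma 2.1.** *Let $F\in C[0,T]$, and let $p_0,\dots,p_N$ be polynomials with $p_i(t)-F(t)\ge c(t-\tau_i)^4$ near $\tau_i$, for some $c>0$. Then there is a polynomial $\pi$ with $\pi-p_i=O((t-\tau_i)^8)$ for each $i$, and $\pi>F$ on $[0,T]\setminus\{\tau_0,\dots,\tau_N\}$. It can be taken with rational coefficients if the $p_i$ have rational coefficients.*

*Proof.* The Hermite interpolant has these properties near the $\tau_i$. Add a large integer multiple of $\prod_i(t-\tau_i)^8$. $\square$

## 3 Exact Second-order Conditions

Fix $s_0>0$ such that each $\tau\in\mathcal T$ is the only contact time in $[\tau-s_0,\tau+s_0]\subset[0,T]$. For $h\in H^q$, we distinguish three cases at $\tau$:

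- (a) $q\ge2$ and $\dot h(\tau)\neq0$;
- (b) $q\ge3$ and $\dot h(\tau)=0<\ddot h(\tau)$;
- (c) all other cases.

With maxima taken over $|s|\le s_0$, define

$$\mu_\tau(h):=\begin{cases}\max_s\{\bar g(\tau+s)+\dot h(\tau)s\}&\text{in case (a)},\\ \min_{a\in\mathbb R}\max_s\{\bar g(\tau+s)+as+\tfrac12\ddot h(\tau)s^2\}&\text{in case (b)},\\ 0&\text{in case (c)}.\end{cases}\tag{8}$$

This number is nonnegative. In case (b), averaging over $\pm s$ and choosing $a=0$ give, respectively, the two bounds

$$\max_s\Big\{\frac{\bar g(\tau+s)+\bar g(\tau-s)}2+\frac{\ddot h(\tau)}2s^2\Big\}\le\mu_\tau(h)\le\max_s\Big\{\bar g(\tau+s)+\frac{\ddot h(\tau)}2s^2\Big\}.\tag{9}$$

For $\mathcal S\subset\mathcal T$, set

$$\Sigma_{\mathcal S}(v):=\liminf_{\varepsilon\downarrow0}\frac2{\varepsilon^2}\sum_{\tau\in\mathcal S}\nu_\tau\,\mu_\tau(\varepsilon h_v)\in[0,+\infty],\qquad\Sigma:=\Sigma_{\mathcal T}.\tag{10}$$

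These functions are positively homogeneous of degree two. We say that the curvature term *splits* if $\Sigma=\sum_\tau\Sigma_{\{\tau\}}$ on $\mathcal C$.

**Theorem 3.1.** *Let $\bar u$ be stationary and satisfy (H). If $\bar u$ is a weak local solution, then $Q+\Sigma\ge0$ on $\mathcal C$. Moreover, $\bar u$ has quadratic growth if and only if*

$$Q(v)+\Sigma(v)>0\qquad\text{for all }v\in\mathcal C\setminus\{0\}.\tag{11}$$

**Corollary 3.1.** *Under (H), the curvature term splits if $q=1$, if $q\ge5$, or if (A2) holds.*

We begin with a lower estimate at one touch point.

**Lemma 3.1.** *Let $\varepsilon_n\to0^+$ and $h_n\to h\in H^q$ in $C^{q-1}$, with $\bar g+\varepsilon_nh_n\le0$. Let $\tau\in\mathcal T$ and $0<\theta<1$. Then $-\varepsilon_nh_n(\tau)\ge\mu_\tau(\theta\varepsilon_nh)$ for large $n$.*

*Proof.* For all $|s|\le s_0$,
$$-\varepsilon_nh_n(\tau)\ge\bar g(\tau+s)+\varepsilon_n\big(h_n(\tau+s)-h_n(\tau)\big).$$
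In case (c), take $s=0$.

In case (a), take a maximizer $s_n$ in the definition of $\mu_\tau(\theta\varepsilon_nh)$. The maximum is nonnegative, so $s_n\to0$ and $\dot h(\tau)s_n\ge0$. Hence $h_n(\tau+s_n)-h_n(\tau)\ge\theta\dot h(\tau)s_n$ for large $n$.

In case (b), take a maximizer $s_n$ for the choice $a=\varepsilon_n\dot h_n(\tau)$. Again $s_n\to0$, so for large $n$ we have $h_n(\tau+s_n)-h_n(\tau)\ge\dot h_n(\tau)s_n+\frac\theta2\ddot h(\tau)s_n^2$. $\square$

*Proof of Theorem 3.1.* 1) (Sufficiency). Assume (11), and suppose that quadratic growth fails. There are then feasible $u_n=\bar u+\varepsilon_nv_n\to\bar u$ in $L^\infty$, with $\varepsilon_n>0$, $\|v_n\|_2=1$, $v_n\rightharpoonup v$ and $J(u_n)\le J(\bar u)+o(\varepsilon_n^2)$.

By (6), $h_n:=(G(u_n)-\bar g)/\varepsilon_n$ is bounded in $H^q$ and tends to $h_v$ uniformly, hence in $C^{q-1}$. By (5),
$$Q(v_n)-\frac2{\varepsilon_n}\int h_n\,d\eta\le o(1).$$
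Since $h_n\le0$ on the contact set, it follows that $\int h_n\,d\eta\to0$ and $v\in\mathcal C$. Lemma 3.1, with $\theta\uparrow1$, gives
$$Q(v)+\Sigma(v)\le\limsup_n Q(v_n)+\Sigma(v)\le0.$$
Thus $v=0$ and $Q(v_n)\to0$. The Legendre property contradicts $\|v_n\|_2=1$.

2) (Choice of directions). Assume (3) with $\kappa\ge0$. The remaining assertions follow from

$$Q(v)+\Sigma(v)\ge2\kappa\|v\|_2^2\qquad(v\in\mathcal C).\tag{12}$$

For each touch point $\tau$, take a smooth cutoff $\chi_\tau\ge0$ equal to one near $\tau$, with small support. Subtract from $h=h_v$ its cut-off Taylor polynomials of degree $q-1$ at the touch points and at $T$. By (A6), the remainder vanishes on the boundary arcs and belongs to $H^q_0$ on each interior arc. Hence $h$ is an $H^q$ limit of smooth functions that vanish near $0$ and near the boundary arcs, and equal these Taylor polynomials near the touch points.

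From such a function, subtract a small multiple of $\chi_\tau$ at each nonessential touch point. If $q\ge3$, also subtract a small multiple of $(t-\tau)^2\chi_\tau$ at each essential touch point in case (c). When $q\le2$, the Taylor polynomial at such a point is zero.

These operations preserve $\mathcal C$ and the value of $\Sigma$. By continuity of $Q$, we may therefore assume that $h$ is smooth, and nonpositive near every contact time other than the essential touch points in cases (a) and (b).

3) (Feasible perturbations). We may assume $\Sigma(v)<\infty$. Fix $\theta>1$ and choose $\varepsilon_n\downarrow0$ such that the lower limit in (10) is attained along $\theta\varepsilon_n$. Then $\mu_{\tau,n}:=\mu_\tau(\theta\varepsilon_nh)=O(\varepsilon_n^2)$.

Let $a_{\tau,n}$ be a minimizer in (8) in case (b), and zero otherwise. We can arrange that $a_{\tau,n}=o(\varepsilon_n)$. Indeed, if $\ddot{\bar g}(\tau)<0$, then $a=0$ is a minimizer for large $n$. If $\ddot{\bar g}(\tau)=0$, testing with $s=\pm R\varepsilon_n$ gives $|a_{\tau,n}|R\varepsilon_n\le\mu_{\tau,n}+o(\varepsilon_n^2)$ for every $R>0$.

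Set
$$k_n:=\varepsilon_nh+\sum_{\tau\in\mathcal T}\big(a_{\tau,n}(t-\tau)-\mu_{\tau,n}\big)\chi_\tau.$$
For small $s$, we have $h(\tau+s)\le\max\{\theta\dot h(\tau)s,0\}$ in case (a), and $h(\tau+s)\le\frac\theta2\ddot h(\tau)s^2$ in case (b). So $\bar g+k_n\le0$ on a fixed neighborhood of the contact set, and on all of $[0,T]$ for large $n$.

By local inversion, $\bar g+k_n=G(u_n)$ with $u_n=\bar u+\varepsilon_nv+o(\varepsilon_n)$ in $L^\infty$. By (5),
$$J(u_n)-J(\bar u)=\tfrac12\varepsilon_n^2\big(Q(v)+\theta^2\Sigma(v)\big)+o(\varepsilon_n^2).$$
Using (3) and letting $\theta\downarrow1$, we obtain (12). $\square$

*Proof of Corollary 3.1.* If $q=1$, then $\Sigma=0$. If $q\ge5$, then $\bar g$ is $C^4$. Under (A2), with $q\ge2$, the control is $C^{q-2}$ near touch points by [5, Proposition 2.1], so $\bar g$ is $C^{2q-2}$ there.

In these cases Taylor's formula and (9) show that $2\varepsilon^{-2}\mu_\tau(\varepsilon h)$ has a limit in $[0,+\infty]$. In case (a) it is $\dot h(\tau)^2/|\ddot{\bar g}(\tau)|$, the term found in [5]. In case (b) it is $0$ if $\ddot{\bar g}(\tau)<0$, and $3\ddot h(\tau)^2/|\bar g^{(4)}(\tau)|$ otherwise. The lower limit in (10) is thus a sum of limits. $\square$

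## 4 Failure of Localization

The next theorem shows that the list of orders in Corollary 3.1 is complete.

**Theorem 4.1.** *Let $q\in\{2,3,4\}$ and $N\ge2$. There are two problems with affine dynamics and polynomial data, and stationary controls $\bar u^+$ and $\bar u^-$ satisfying (H), such that:*

(i) *Both have the contact set $\{\tau_0,\dots,\tau_N\}$ and the multiplier $\sum_{i=1}^N\delta_{\tau_i}$.*

(ii) *They have the same $Q$, the same $\mathcal C$, and the same $\Sigma_{\mathcal S}$ for every $\mathcal S\subsetneq\mathcal T$.*

(iii) *$\bar u^+$ has quadratic growth, and $\bar u^-$ is not a weak local solution.*

*If $q=2$, both also satisfy $\ddot{\bar g}\le-1$ a.e. near every touch point.*

*Proof.* Set $m=1$ if $q=2$, and $m=2$ otherwise.

1) (Trajectories). Let $\beta:\mathbb R\to[0,1]^N$ be smooth and periodic. Let $\chi$ be a smooth cutoff supported in $(-\frac12,\frac12)$ and equal to one near $0$. Define
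$$x^*(t):=\sum_{i=1}^N\chi(t-\tau_i)\,(t-\tau_i)^{2m}\,\beta_i\Big(\log\log\frac1{|t-\tau_i|}\Big).$$
Since $2m\ge q$, we have $x^*\in W^{q,\infty}$. Take $R>\|(x^*)^{(q)}\|_\infty$.

Partition $[0,T]\setminus\{\tau_0,\dots,\tau_N\}$ into countably many intervals $I$, each contained in some $[n,n+1]$. By Lyapunov's convexity theorem, there is on each $I$ a function $\bar u$ with values $\pm(R+n)$ having the same moments of orders $0,\dots,q-1$ as $(x^*)^{(q)}$.

Then $x_{\bar u}-x^*$ and its first $q-1$ derivatives vanish at the ends of each $I$, so $x_{\bar u}-x^*=O(|I|^q)$ on $I$. With a fine enough partition, $|x_{\bar u}-x^*|\le\prod_{i=0}^N|t-\tau_i|^5$.

Let $\pi_0$ be given by Lemma 2.1 with $F=0$, $p_0=(t-\tau_0)^2$ and $p_i=(t-\tau_i)^{2m}$ for $i\ge1$. Take $\pi=\alpha\pi_0$ in (7), with $\alpha\ge2$ so large that $x_{\bar u}\le\pi/2$. The contact set is $\{\tau_0,\dots,\tau_N\}$, and for $i\ge1$,

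$$\bar g(\tau_i+s)=-\Big(\alpha-\beta_i\big(\log\log\tfrac1{|s|}\big)+o(1)\Big)s^{2m}.\tag{13}$$

If $q=2$, a large $\alpha$ also gives $\ddot{\bar g}=\bar u-\alpha\ddot\pi_0\le-1$ near each $\tau_i$. The same $R$, partition and $\alpha$ serve for any finite collection of curves $\beta$.

2) (Curvature). The cost chosen in step 3 will give $\nu_{\tau_i}=1$ for $i\ge1$. Put $j_i(v)=\dot h_v(\tau_i)$ if $m=1$, and $j_i(v)=\frac12\max\{\ddot h_v(\tau_i),0\}$ if $m=2$.

If $m=2$ and $\dot h_v(\tau_i)\ne0$ for some $\tau_i\in\mathcal S$, then $\Sigma_{\mathcal S}(v)=+\infty$ by (13). Otherwise, substitute $s=\varepsilon^{1/m}\sigma$ in (8) or (9). Only bounded $\sigma$ matter, since $\bar g\le-\pi/2$. With $\vartheta_\varepsilon=\log\log\varepsilon^{-1/m}$, we have, uniformly for bounded $\sigma$,
$$\varepsilon^{-2}\bar g(\tau_i+\varepsilon^{1/m}\sigma)=-(\alpha-\beta_i(\vartheta_\varepsilon))\sigma^{2m}+o(1).$$
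Maximizing in $\sigma$ and using periodicity, we obtain

$$\Sigma_{\mathcal S}(v)=\min_{\vartheta\in\mathbb R}\ \sum_{\tau_i\in\mathcal S}\frac{j_i(v)^2}{2(\alpha-\beta_i(\vartheta))}.\tag{14}$$

Choose $\beta^-$ with all components equal and with range $[0,1]$. Choose $\beta^+$ with $\max_i\beta_i^+\equiv1$, passing through every vector of the standard basis. Put $k_0=1/(2\alpha)$ and $k_1=1/(2\alpha-2)$. For proper subsets $\mathcal S$, both curves give the value $k_0\sum_{\mathcal S}j_i^2$ in (14). For the full set, they give

$$\Sigma^-=k_0\sum_ij_i^2,\qquad\Sigma^+=k_0\sum_ij_i^2+(k_1-k_0)\min_ij_i^2.\tag{15}$$

3) (Cost). Take a polynomial $\psi$ with $\psi=O(t^q)$ at $0$, $\psi(\tau_0)=-1$, and $\psi(\tau_i+s)\sim s^m$ for $i\ge1$. Set $\bar v=\psi^{(q)}$ and $\xi(v)=\langle v,\bar v\rangle/\|\bar v\|_2^2$. Fix $\Lambda$ with $Nk_0<\Lambda<(N-1)k_0+k_1$.

Given $M>0$, Hermite interpolation in $u$ provides a polynomial $\ell(u,t)$ such that, for $n=0,\dots,2N$,
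$$\ell_u(\pm(R+n),t)=-\sum_{i\ge1,\ \tau_i>n}\frac{(\tau_i-t)^{q-1}}{(q-1)!},\qquad\ell_{uu}(\pm(R+n),t)=M.$$
Define
$$J^\pm(u)=\int_0^T\ell(u,t)\,dt-\tfrac12\big(M\|\bar v\|_2^2+\Lambda\big)\,\xi(u-\bar u^\pm)^2.$$
Then $DJ^\pm(\bar u^\pm)v=-\sum_{i\ge1}h_v(\tau_i)$ and $H_{uu}=M$. For both problems,
$$Q(v)=M\|v-\xi(v)\bar v\|_2^2-\Lambda\,\xi(v)^2.$$
This proves (H), (i) and (ii).

The direction $\bar v$ is critical, and $Q(\bar v)+\Sigma^-(\bar v)=Nk_0-\Lambda<0$. By Theorem 3.1, $\bar u^-$ is not a weak local solution.

Suppose that (11) fails for $\bar u^+$ at directions $v_n\neq0$, for a sequence $M_n\to\infty$. Since $\Sigma^+\ge0$, we have $\xi(v_n)\ne0$. Normalize so that $|\xi(v_n)|=1$. Then $v_n-\xi(v_n)\bar v\to0$, and the inequality $h_{v_n}(\tau_0)\le0$ forces $\xi(v_n)=1$ for large $n$. By (15),
$$\liminf_n\Sigma^+(v_n)\ge(N-1)k_0+k_1>\Lambda,$$
a contradiction. So $\bar u^+$ has quadratic growth for large $M$. $\square$

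**Remark 4.1.** No other definition of the individual contributions makes $\Sigma$ additive. Take $N=2$ and $\beta^+=(\beta_1,\beta_2)$. The construction can be made so that $\bar u$ and $\bar g$ near $\tau_i$ depend only on the $i$-th component of the curve. The curves $(\beta_1,\beta_1)$ and $(\beta_2,\beta_2)$ give $\Sigma(\bar v)=2k_0$. The curves $(\beta_1,\beta_2)$ and $(\beta_2,\beta_1)$ give $k_0+k_1$. Hence $\Sigma(\bar v)$ is not a function of these germs at $\tau_1$ plus a function of these germs at $\tau_2$.

## 5 Small Divisors

In Section 4 the oscillations were put into the control by hand. We now make the data produce them.

Fix positive integers $N,\gamma_1,\dots,\gamma_N$. For $\lambda\in[2,5]^N$ and $r,s>0$, set

$$d_i(s):=\min_{n\in\mathbb Z}|s-\lambda_i^n|,\qquad\Delta(r):=\frac1r\max_{1\le i\le N}d_i(\gamma_ir).\tag{16}$$

Thus $\Delta(r)$ is small when the $N$ geometric sequences $(\lambda_i^n/\gamma_i)_n$ all have a term relatively close to $r$.

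**Theorem 5.1.** *There are problems $(\mathcal P_{\lambda,M})$ with $q=4$, controls $\bar u_\lambda$, and a constant $M_0$ with the following properties. The data are polynomials in $(y,\lambda,M)$ whose coefficients are rational functions of $u$ over $\mathbb Q$, without real poles. For all $\lambda\in[2,5]^N$ and $M\ge M_0$:*

(i) *$\bar u_\lambda$ is stationary and satisfies (H), with contact set $\{\tau_0,\dots,\tau_N\}$ and multiplier $\sum_{i=1}^N\delta_{\tau_i}$. The form $Q$, the cone $\mathcal C$ and the terms $\Sigma_{\{\tau_i\}}$ do not depend on $\lambda$.*

(ii) *$\bar u_\lambda$ has quadratic growth if and only if $\liminf_{r\downarrow0}\Delta(r)>0$.*

(iii) *If $\Delta(r)\ge r^{1/9}$ for all small $r$, then $\bar u_\lambda$ is a strict strong local solution. If in addition $M$ exceeds a threshold depending on $\lambda$, it is the unique global solution.*

(iv) *If $\Delta(r_n)\le r_n$ for a sequence $r_n\downarrow0$, then $\bar u_\lambda$ is not a weak local solution.*

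**Corollary 5.1.** *Let $N=2$, $\gamma=(1,3)$, $\lambda_1=2$ and $M\ge M_0$. Write $\lambda$ for $\lambda_2\in[2,5]$. Then:*

(i) *$\bar u_\lambda$ has quadratic growth if and only if $\log_2\lambda\in\mathbb Q$.*

(ii) *For almost every $\lambda$, and for every algebraic $\lambda$, the conclusions of Theorem 5.1(iii) hold.*

(iii) *For $\lambda$ in a dense $G_\delta$ subset of $[2,5]$, $\bar u_\lambda$ is not a weak local solution.*

**Corollary 5.2.** *There is a problem $(\mathcal P)$, whose data are rational functions over $\mathbb Q$, that has a unique global solution. This solution satisfies (H), and it has quadratic growth if and only if $1/\log2$, $1/\log3$, $1/\log5$ are linearly dependent over $\mathbb Q$.*

We first describe the problems, and then estimate their cost from both sides. Unless stated otherwise, the positive constants $c,C$ do not depend on $\lambda$, $M$ or $u$. We write $\bar u$ for $\bar u_\lambda$ and set $\alpha:=9$.

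### 5.1 Construction

**The trajectory.** Split $[0,1]$ into five consecutive intervals of lengths $(w_1,\dots,w_5)=\frac16(1,1,1,1,2)$. Let $S$ vanish at $0$ with its first three derivatives, and let $S^{(4)}=b_j$ on the $j$-th interval, where
$$(b_1,\dots,b_5)=(5,-19,26,-14,1).$$
The jumps of $S^{(4)}$, extended by zero, are $5,-24,45,-40,15,-1$. They are proportional to the coefficients of the fifth divided difference at the six knots. So $S$ is a positive multiple of a quartic B-spline. It is positive on $(0,1)$ and has a zero of order exactly four at each end.

For $1\le i\le N$ and $n\ge0$, write the cell $[\tau_i-\lambda_i^{-n},\tau_i-\lambda_i^{-n-1}]$ as $[a,a+l]$, and set $B(t)=l^4S((t-a)/l)$ on it. Set $B=0$ outside the cells. Then $B\in W^{4,\infty}$ and $|B^{(4)}|\le26$. Since $26/24\le\alpha/8$, for $0<s\le1$ we have

$$B(\tau_i+s)=0,\qquad c\,d_i(s)^4\le B(\tau_i-s)\le\tfrac\alpha8\,d_i(s)^4\le\tfrac\alpha8s^4.\tag{17}$$

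Let $u^0=100i$ on $[2i-1,2i+1)\cap[0,T]$, for $0\le i\le N$, and define
$$\bar u:=u^0+B^{(4)}.$$
Let $K_n$ be the set of values of $\bar u$ on $[n,n+1)$. Then $K_{2i}=\{100i\}$, and $K_{2i-1}$ consists of the five numbers $k_{ij}:=100i+b_j$. These sets are disjoint. Denote their union by $K$.

Apply Lemma 2.1 with $F=x_{u^0}+\frac\alpha8\min_{i\ge0}|t-\tau_i|^4\ge x_{\bar u}$. Take $p_0=(t-\tau_0)^2$. For $i\ge1$, take for $p_i$ the polynomial equal to $x_{u^0}+\alpha(t-\tau_i)^4$ near $\tau_i$. This gives a constraint (7), independent of $\lambda$, with contact set $\{\tau_0,\dots,\tau_N\}$ and

$$\bar g(\tau_i+s)=-\alpha s^4+B(\tau_i+s)+O(s^8)\qquad(i\ge1,\ |s|\le1).\tag{18}$$

Finally, choose a polynomial $\psi$ over $\mathbb Q$ with

$$\psi(t)=O(t^4),\qquad\psi(\tau_0)=-1,\qquad\psi(\tau_i+s)=2\alpha\gamma_i^2s^2+O(s^8)\quad(i\ge1),\tag{19}$$

and set $\bar v:=\psi^{(4)}$.

**Functions of the control.** We use Shepard's partition of unity [18]:

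$$e_k(u):=\frac{(u-k)^{-4}}{\sum_{l\in K}(u-l)^{-4}}\quad(k\in K),\qquad\omega(u):=u-\sum_{k\in K}k\,e_k(u).\tag{20}$$

These are rational functions without real poles, with $e_k\ge0$ and $\sum_ke_k=1$. For $l\in K$ and $v\to0$,

$$e_k(l+v)=\delta_{kl}+O(v^4),\qquad\omega(l+v)=v+O(v^4).\tag{21}$$

Let $E_n$ be the sum of the $e_k$ over $k\in K_0\cup\dots\cup K_{n-1}$. Then $E_n(\bar u)=\mathbf 1_{[0,n)}$.

**The cost.** The first penalty confines each group of control values to its own time interval:
$$P_1(u):=\sum_{n=1}^{2N}\int_0^T|E_n(u)-\mathbf 1_{[0,n)}|\,|t-n|\,dt=\sum_{n=1}^{2N}\Big(\int_0^TE_n(u)(t-n)\,dt+\frac{n^2}2\Big).$$

The second enforces the chattering. For $1\le i\le N$ and $1\le j\le5$, introduce the states

$$\dot z_{i,j}=-e_{k_{ij}}(u)/w_j,\qquad z_{i,j}(0)=1.\tag{22}$$

Extend the notation to all $j\in\mathbb Z$ by $z_{i,j+5}=\lambda_iz_{i,j}$, and set
$$V_{ij}:=\sum_{l=1}^3(z_{i,j+l+1}-z_{i,j+l})^2,\qquad P_2(u):=\sum_{i=1}^N\sum_{j=1}^5\Big(\int_0^Te_{k_{ij}}(u)V_{ij}\,dt+z_{i,j}(T)^2\Big).$$
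Along $\bar u$, on the $j$-th piece of the $n$-th cell, $z_{i,j}$ decreases from $\lambda_i^{-n}$ to $\lambda_i^{-n-1}$, while $z_{i,j+1}=\dots=z_{i,j+4}=\lambda_i^{-n}$. Hence $P_2(\bar u)=0$.

Write $h:=x_u-x_{\bar u}$. We represent the values $h^{(j)}(\tau_i)$, for $j\in\{0,2\}$ and $0\le i\le N$, by the final quantities
$$X_{ij}:=\int_0^TE_{\tau_i}(u)\,u\,\frac{(\tau_i-t)^{3-j}}{(3-j)!}\,dt-x_{u^0}^{(j)}(\tau_i).$$
Note that $x_{u^0}^{(j)}(\tau_i)=x_{\bar u}^{(j)}(\tau_i)$. Set $\zeta:=-X_{00}$, $a_i:=-X_{i0}$ and $c_i:=X_{i2}/(4\alpha)$. Define
$$P:=P_1+P_2+\|\omega(u)-\zeta\bar v\|_2^2+\sum_{i=1}^N(c_i-\gamma_i^2\zeta)^2+\zeta^4,$$

$$J(u):=MP(u)+\sum_{i=1}^N(a_i-\alpha c_i^2)-\zeta^3.\tag{23}$$

Problem $(\mathcal P_{\lambda,M})$ is to minimize (23) subject to (7). We have $J(\bar u)=0$.

After expanding the squared norm and adding states as in Section 2.2, this problem has the form (1)–(2), with data of the announced type. The dynamics is $\dot y=Ay+F(u)$, where $F$ is rational, has no real pole, and grows at most linearly. It is therefore globally Lipschitz.

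### 5.2 Estimates of the Cost

By (20), $|u|\le C(1+|\omega(u)-\zeta\bar v|^2+\zeta^4)$ pointwise. Since $3-j\ge1$ and $0\le E_n\le1$, every control satisfies

$$|X_{ij}-h^{(j)}(\tau_i)|\le C\int_0^T|E_{\tau_i}(u)-\mathbf 1_{[0,\tau_i)}|\,|t-\tau_i|\,|u|\,dt\le CP.\tag{24}$$

Also, $u-\bar u=\omega(u)+\sum_kk\,(e_k(u)-e_k(\bar u))$. Integrating and applying Lemma A.1, we get

$$\|h^{(3)}\|_\infty\le C\big(P^{1/3}+P^{1/2}+|\zeta|\big).\tag{25}$$

In particular, $P(u)=0$ only for $u=\bar u$. For $u=\bar u+v$ with $\|v\|_\infty$ small, (21) gives

$$P_1+P_2+|X_{ij}-h^{(j)}(\tau_i)|+\|\omega(u)-v\|_\infty\le C\|v\|_\infty^4.\tag{26}$$

**Lemma 5.1.** *There is $M_0$ such that, for $M\ge M_0$, every feasible $u$ satisfies one of the following:*

(i) $J(u)\ge\frac M2P+\zeta^2$;

(ii) *$\zeta=r^2$ with $0<r<1$, and*

$$J(u)\ge\tfrac M2P+c\,r^4\Delta(r)^4-Cr^{9/2}.\tag{27}$$

*Proof.* Feasibility gives $h(\tau_i)\le0$. By (24), $a_i\ge-CP$ and $\zeta\ge-CP$. We also have $c_i^2\le C(P+\zeta^2)$ and $\zeta^3\le\zeta^2+P$. Therefore
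$$J\ge(M-C)P-C\zeta^2.$$
Fix a small constant $\epsilon_0>0$. If $P\ge\epsilon_0^2\zeta^2$, then (i) holds for large $M$.

Suppose now that $P<\epsilon_0^2\zeta^2$. Since $\zeta^4\le P$, we have $0<|\zeta|<\epsilon_0$. For small $\epsilon_0$, the inequality $\zeta\ge-CP$ forces $\zeta>0$. Write $\zeta=r^2$. By (24),
$$\Big|\frac{\ddot h(\tau_i)}{4\alpha}-\gamma_i^2r^2\Big|\le C\sqrt P\le C\epsilon_0r^2.$$
So, for small $\epsilon_0$, we can write $\ddot h(\tau_i)=4\alpha s_i^2$, where
$$0<s_i\le Cr\le1,\qquad|s_i-\gamma_ir|^4\le CP^2/r^4\le CP.$$

Average the inequality $\bar g+h\le0$ over the two times $\tau_i\pm s_i$. By (17), (18) and Taylor's formula,
$$0\ge-\alpha s_i^4+\tfrac12B(\tau_i-s_i)+h(\tau_i)+2\alpha s_i^4-Cs_i^8-Cs_i^3\|h^{(3)}\|_\infty.$$
We estimate the terms as follows.

- By (24), $a_i\ge-h(\tau_i)-CP$ and $|c_i^2-s_i^4|\le CP$.
- Since $d_i$ is 1-Lipschitz, (17) gives $B(\tau_i-s_i)\ge c\,d_i(\gamma_ir)^4-CP$.
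- By (25) and Young's inequality, $s_i^3\|h^{(3)}\|_\infty\le Cr^3(P^{1/3}+r^2)\le C(P+r^{9/2})$.

Hence $a_i-\alpha c_i^2\ge c\,d_i(\gamma_ir)^4-CP-Cr^{9/2}$. Summing over $i$ and using $\zeta^3=r^6$ gives (27) for large $M$. $\square$

**Lemma 5.2.** *For all small $r>0$ there is a feasible control $u_r=\bar u+r^2\bar v+O(r^4)$, with remainder in $L^\infty$, such that*

$$J(u_r)\le\alpha Nr^4\Delta(r)^4-r^6+C(1+M)r^8.\tag{28}$$

*Proof.* We first show that, given $C_1\ge0$, there are $s_1\in(0,\frac12]$ and $C_2>0$ such that, for $i\ge1$, $|s|\le s_1$ and $\rho>0$,

$$\bar g(\tau_i+s)+2\alpha\rho^2s^2+C_1s^8\le\alpha\rho^4+\alpha d_i(\rho)^4+C_2\rho^8.\tag{29}$$

If $|s|\ge2\rho$, the left-hand side is at most $(-1+\frac18+\frac12)\alpha s^4+O(s^8)$, which is nonpositive for small $s_1$. If $|s|\le2\rho$, then (29) follows from (18) and the relations
$$-\alpha s^4+2\alpha\rho^2s^2=\alpha\rho^4-\alpha(s^2-\rho^2)^2,$$
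$$B(\tau_i+s)\le\alpha d_i(\rho)^4+\alpha(|s|-\rho)^4\le\alpha d_i(\rho)^4+\alpha(s^2-\rho^2)^2.$$

Take for $C_1$ the constant of the last remainder in (19). Let $A_i$ be the right-hand side of (29) at $\rho=\gamma_ir$. Choose smooth functions $\chi_i\ge0$, equal to one for $|t-\tau_i|\le\frac12$ and supported in $|t-\tau_i|<1$. Put
$$h:=r^2\psi-\sum_{i=1}^NA_i\chi_i,\qquad u_r:=\bar u+h^{(4)}.$$
The constraint holds near $\tau_i$, for $i\ge1$, by (29). It holds near $\tau_0$ because $\psi<0$ there. Elsewhere $\bar g$ is bounded away from zero. So $u_r$ is feasible for small $r$.

By (26), we have $\zeta=r^2+O(r^8)$, $c_i=\gamma_i^2r^2+O(r^8)$, $a_i=A_i+O(r^8)$ and $P=O(r^8)$. Substituting in (23) gives (28). $\square$

*Proof of Theorem 5.1.* (i) By (26), with $h=h_v$,
$$\begin{aligned}J(\bar u+v)={}&-\sum_{i=1}^Nh(\tau_i)+M\|v+h(\tau_0)\bar v\|_2^2\\&+\sum_{i=1}^N\Big[M\Big(\frac{\ddot h(\tau_i)}{4\alpha}+\gamma_i^2h(\tau_0)\Big)^2-\frac{\ddot h(\tau_i)^2}{16\alpha}\Big]+O(\|v\|_\infty^3),\end{aligned}$$
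where the remainder depends on $M$. This identifies the multiplier and shows that $Q$ and $\mathcal C$ do not depend on $\lambda$.

By (21), the only term of $H$ with a nonzero second derivative in $u$ at points of $K$ is $M\omega(u)^2$. Hence $H_{uu}=2M$ along $\bar u$. The other parts of (H) hold by construction.

If $\dot h(\tau_i)\ne0$, then $\Sigma_{\{\tau_i\}}(v)=+\infty$ by (18). In case (c) this term is zero. In case (b), the lower bound in (9) and $B\ge0$ give $\Sigma_{\{\tau_i\}}(v)\ge\ddot h(\tau_i)^2/(8\alpha)$. Equality follows from (9) and (29), along the sequence of $\varepsilon$ defined by $\varepsilon\ddot h(\tau_i)=4\alpha\lambda_i^{-2n}$. None of these values depends on $\lambda$.

(ii) Suppose that $\liminf\Delta>0$. By Lemma 5.1, $J$ is bounded below by a positive multiple of $P+\zeta^2$ at feasible controls near $\bar u$. For such controls $|\omega(u)|\ge\frac12|u-\bar u|$, so $\|u-\bar u\|_2^2\le C(P+\zeta^2)$. This gives quadratic growth. If $\liminf\Delta=0$, Lemma 5.2 gives $\liminf_{r\downarrow0}J(u_r)/\|u_r-\bar u\|_2^2\le0$.

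(iii) Since $4+\frac49<\frac92$, there is $r_0>0$, independent of $M$, such that $c\,r^4\Delta(r)^4\ge Cr^{9/2}$ in (27) for $r\le r_0$. Thus $J(u)\ge\frac M2P>0$ for all feasible $u\ne\bar u$ with $\zeta\le r_0^2$. As $\zeta$ is an affine function of the final state and vanishes at $\bar u$, this proves strict strong local optimality.

In the remaining case of Lemma 5.1(ii), we have $r_0<r<1$. Then $P\ge r_0^8$ and $J\ge\frac M2r_0^8-C$, which is positive for large $M$.

(iv) By (28), $J(u_{r_n})<0$ for large $n$. $\square$

For the corollaries, let $\|x\|_{\mathbb Z}$ denote the distance from $x$ to $\mathbb Z$. By (16), up to constant factors,

$$\Delta(r)\asymp\max_i\Big\|\frac{\log(\gamma_ir)}{\log\lambda_i}\Big\|_{\mathbb Z}.\tag{30}$$

We use Baker's theorem [1, Theorem 3.1] in the following form. For positive real algebraic numbers $\rho_1,\dots,\rho_k$, there is an exponent $D$ such that every nonzero $\sum_jn_j\log\rho_j$, with integers $n_j$, has absolute value at least $(2+\max_j|n_j|)^{-D}$.

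*Proof of Corollary 5.1.* Put $\vartheta=\log_2\lambda$, $r_n=\lambda^{-n}/3$ and $\sigma_n=\|n\vartheta+\log_23\|_{\mathbb Z}$. By (30), $\Delta(r_n)\le C\sigma_n$. By (30) and the triangle inequality, $\Delta(r)\ge c\,\sigma_n$ when $r_n$ is the term nearest to $r$ on the logarithmic scale.

If $\vartheta$ is rational, $\sigma_n$ takes finitely many values. None is zero, because $\log_23$ is irrational. If $\vartheta$ is irrational, then $\liminf\sigma_n=0$. This proves (i).

By the Borel-Cantelli lemma, almost every $\vartheta$ satisfies $\sigma_n\ge n^{-2}$ for large $n$. Next, $\sigma_n$ vanishes for at most one $n$, since two zeros would make $\vartheta$ rational. For algebraic $\lambda$, Baker's theorem applied to $\lambda,2,3$ therefore bounds $\sigma_n$ below by a negative power of $n$, for large $n$. In both cases $\Delta(r)$ is bounded below by a negative power of $|\log r|$, and Theorem 5.1(iii) applies.

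Finally, for each $n_0$, the set of $\vartheta$ such that $\sigma_n<e^{-n^2}$ for some $n\ge n_0$ is open and dense. On the intersection of these sets, $\Delta(r_n)\le r_n$ infinitely often, and Theorem 5.1(iv) applies. $\square$

*Proof of Corollary 5.2.* Take $N=3$, $\lambda=(2,3,5)$ and $\gamma=(1,1,2)$. Let $2^{-m}$ and $3^{-n}$ be the powers nearest to a small $r$ on the logarithmic scale. Then $\Delta(r)\ge c\,|m\log2-n\log3|$, which Baker's theorem bounds below by a negative power of $|\log r|$. So $\bar u$ is the unique global solution for a large integer $M$.

If the numbers $1/\log\lambda_i$ are linearly independent over $\mathbb Q$, Kronecker's theorem and (30) give $\liminf\Delta=0$.

Otherwise, $\sum_in_i/\log\lambda_i=0$ for integers $n_i$ that are not all zero. Here $n_3\neq0$, since $\log_23$ is irrational. For every $r>0$,
$$\sum_in_i\frac{\log(\gamma_ir)}{\log\lambda_i}=n_3\frac{\log2}{\log5}\notin\mathbb Z.$$
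Hence $\Delta$ is bounded away from zero. Theorem 5.1(ii) concludes the proof. $\square$

**Remark 5.1.** The linear independence of $1/\log2$, $1/\log3$, $1/\log5$ follows from Schanuel's conjecture, and is recorded as unproved in [2]. According to [14, Remark 1], a proof of that conjecture was announced in December 2026. We do not use it. It would imply that quadratic growth fails in Corollary 5.2.

## 6 Conclusion

Under (H), quadratic growth is still characterized by a second-order condition. For constraints of order two, three or four, however, the curvature term cannot in general be assembled from the touch points one at a time. For order four, it depends on arithmetic relations between switching ratios, even for global solutions of problems with rational data. Any extension of [5] that keeps a sum over touch points therefore needs a further hypothesis, such as (A2) or reducibility.

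The examples are built for this purpose, and their Hamiltonians are not convex in the control. Those of Section 5 have quartic contact. For orders two and three we have proved interaction only for weak solutions, and we leave open whether it can decide quadratic growth at a strong solution.

## A Appendix

**Lemma A.1 (Stability of the switching pattern).** *In the setting of Section 5.1, for all $u\in L^\infty$, $k\in K$ and $t\in[0,T]$,*
$$\Big|\int_0^t\big(e_k(u)-e_k(\bar u)\big)\,ds\Big|\le C\,\big(P_1(u)+P_2(u)\big)^{1/3}.$$

*Proof.* Let $\delta>0$ satisfy $P_1+P_2\le\delta^3$. We prove the bound $C\delta$. The left-hand side is at most $T$, so we may assume that $\delta$ is small.

1) (Reduction to a curve). Separating the times with $|t-n|\le\delta$, we get
$$\|E_n(u)-\mathbf 1_{[0,n)}\|_1\le2\delta+P_1/\delta\le3\delta.$$
With $E_0=0$ and $E_{2N+1}=1$, it follows that

$$\Big\|\sum_{k\in K_n}\big(e_k(u)-e_k(\bar u)\big)\Big\|_1\le6\delta\qquad(0\le n\le2N).\tag{31}$$

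This proves the lemma when $k$ belongs to a singleton $K_{2i}$.

Fix now $i\ge1$ and omit it from the notation. Let $z=(z_1,\dots,z_5)$ and $\bar z$ solve (22) for $u$ and $\bar u$. All their components are nonincreasing. We must prove $\|z-\bar z\|_\infty\le C\delta$.

The range $\Gamma$ of $\bar z$ consists of the origin and the segments
$$\Gamma_j:=\{z:\ \lambda^{-1}\le z_j\le1,\ \ z_{j+1}=\dots=z_{j+4}=1\},\qquad j\ge1.$$
It suffices to prove $\operatorname{dist}(z(t),\Gamma)\le C\delta$ for all $t$. Indeed, if $|z(t)-\bar z(t^*)|\le C\delta$, then monotonicity and (31) give
$$\sum_{j=1}^5w_j|\bar z_j(t^*)-\bar z_j(t)|=\Big|\sum_{j=1}^5w_j\big(\bar z_j(t^*)-\bar z_j(t)\big)\Big|\le C\delta.$$

2) (Blocking). For $j\ge0$, set $\delta_j:=6\lambda^{1+j/5}\delta$. Let $j\le l\le j+4$, and write $l=l_0+5n$ with $1\le l_0\le5$. Then $6\lambda^n\delta\le\delta_j$. In particular, the final term of $P_2$ gives $|z_l(T)|\le\delta_j$.

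For a given $j$, call $l$ *blocked* on an interval $I$ if, at each time in $I$, two of $z_{l+1},\dots,z_{l+4}$ differ by more than $\delta_j$. In that case $V_{l_0}\ge\delta^2$ on $I$, so $\int_Ie_{k_{l_0}}(u)\,dt\le\delta$. Since $w_{l_0}\ge\frac16$, the component $z_l$ then decreases by at most $\delta_j$ on $I$.

3) (Induction). Let $\bar m:=(1+\lambda^{-1})/2$, so that $\bar m<1<\lambda\bar m$. Set
$$\varepsilon_j:=(2+\lambda)\sum_{0\le l<j}\delta_l\le C\delta_j.$$
Consider the following property of a time $t_j$:

$$z_j(t_j)\le\bar m,\qquad|z_{j+l}(t_j)-1|\le\varepsilon_j\quad(1\le l\le4).\tag{32}$$

It holds for $j=0$ with $t_0=0$. Assume that it holds for some $j$ with $\delta_j\le c_0$, where $c_0$ is a small absolute constant.

Since $z_{j+1}(T)\le\delta_j$, there is a first time $t_{j+1}>t_j$ at which $z_{j+1}=\bar m$. On $I=[t_j,t_{j+1}]$ we have $z_{j+6}\ge\lambda\bar m$ and $z_{j+4}\le1+\varepsilon_j$. Hence $j+2$ and $j+3$ are blocked on $I$.

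It follows that $z_{j+7}\ge\lambda(1-\varepsilon_j-\delta_j)$ on $I$, while $z_{j+5}\le\lambda\bar m$. So $j+4$ is blocked as well. Consequently,

$$|z_{j+l}-1|\le\varepsilon_j+\delta_j\quad\text{on }I,\qquad l=2,3,4.\tag{33}$$

Choose $t'\in I$ with $z_{j+1}(t')=1-\varepsilon_j-3\delta_j$, and let $I'=[t',t_{j+1}]$. On $I'$ we have $z_{j+2}-z_{j+1}\ge2\delta_j$. Thus $j$ is blocked on $I'$, and $z_{j+5}$ varies there by at most $\lambda\delta_j$.

The component $z_{j+1}$ decreases by more than $\delta_j$ on $I'$, so $j+1$ is not blocked there. Hence $|z_{j+5}-z_{j+4}|\le\delta_j$ at some time in $I'$. With (33), this yields
$$|z_{j+5}-1|\le\varepsilon_j+(2+\lambda)\delta_j=\varepsilon_{j+1}\quad\text{on }I'.$$
So (32) holds for $j+1$.

4) (Distance to $\Gamma$). On $I'$, we have $z_{j+1}\in[\bar m,1]$, and $z_{j+2},\dots,z_{j+5}$ are within $C\delta_j$ of $1$. Returning to the coordinates $z_1,\dots,z_5$ multiplies these errors by at most $C\lambda^{-j/5}$. So $z$ is within $C\delta$ of $\Gamma_{j+1}$.

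On $[t_j,t']$, the components $z_{j+1},\dots,z_{j+4}$ are within $C\delta_j$ of $1$, and $(1-\varepsilon_{j+1})/\lambda\le z_j\le\bar m$. If $j\ge1$, then $z$ is within $C\delta$ of $\Gamma_j$. If $j=0$, we also have $z_0\le\lambda^{-1}$, so $z$ is within $C\delta$ of $\bar z(0)$.

Let $j^*$ be the first index with $\delta_{j^*}>c_0$. The preceding estimates cover $[0,t_{j^*}]$. For $t\ge t_{j^*}$ and $1\le l\le5$, monotonicity and (32) give
$$-\delta\le z_l(T)\le z_l(t)\le C\lambda^{-j^*/5}\le C\delta.$$
So $z(t)$ is within $C\delta$ of the origin, which belongs to $\Gamma$. $\square$
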